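# A short proof of the root-$T$ rate for stationary SDPD models, with a corrected statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary spatial dynamic panel data (SDPD) model of Parrella (2016) describes a $p$-dimensional time series with two coefficients per location. The main result of that paper asserts that its estimators converge at rate $\sqrt T$ whatever the dimension. We observe that each pair of estimators is an eigenpair of a $2\times2$ least squares matrix. The rate then follows from the quadratic formula and an elementary variance bound, and one argument covers fixed and growing dimension. The same reduction shows that the original statement is false without further conditions. For fixed $p$, we prove asymptotic normality under a necessary and sufficient condition. For growing $p$, we prove it under explicit sufficient conditions, which restrict the dimension only through the choice between two roots. Making this choice with one scalar moment removes the restriction.

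## 1 Introduction

Spatial dynamic panel data models explain the observation at a location by its own past and by its neighbours. Dou, Parrella and Yao (2016) let the coefficients vary with the location. Parrella (2016), cited below as [P], studied the constrained version

$$[I_p-D(\lambda_0)W]\,y_t=D(\lambda_1)[I_p-D(\lambda_0)W]\,y_{t-1}+\varepsilon_t. \tag{1.1}$$

Here $y_t\in\mathbb R^p$, the spatial matrix $W$ is known, and $D(\lambda_j)=\operatorname{diag}(\lambda_{j1},\dots,\lambda_{jp})$. At each location $i$, the procedure of [P] solves a quadratic equation and keeps the root that better fits the Yule–Walker equations.

The main result of [P] has two parts. Theorem 3 there asserts that $\sqrt T(\hat\lambda_{ji}-\lambda_{ji})$ is asymptotically normal for fixed $p$. Theorem 4 asserts that, as $p\to\infty$, the error $\hat\lambda_{ji}-\lambda_{ji}$ is

- (i) $O_p(T^{-1/2})$ if the rows of $W$ have unit $L_1$ norm and $\lambda_{0i}=O(p)$;
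- (ii) $O_p(T^{-1/2})$ if they have unit $L_2$ norm and $\lambda_{0i}=O(1)$;
- (iii) $O_p(pT^{-1/2})$ if the weights are bounded and $\lambda_{0i}=O(1)$.

The only proof we know is the original one. It combines an identification theorem, a central limit theorem for autocovariances, the implicit function theorem, bounds for high-dimensional covariance estimators, and an informal cancellation among $p^4$ terms. It does not examine which root is selected.

These statements cannot be proved as they stand. Section 5 gives counterexamples to the fixed-$p$ theorem and to each of (i)–(iii). **What we prove is therefore a corrected theorem, not the literal one.**

First, for fixed $p$, we obtain the conclusion of [P] in exactly the cases in which it holds, with a closed formula for the variance.

Second, for growing $p$, we obtain the rate and also the limit law for the same procedure, without separating cases (i)–(iii). The additional conditions are sufficient, and we do not claim that they are necessary. The proof consists of two short lemmas and three steps. Its only external tool is the martingale central limit theorem, which the upper bounds do not need.

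Third, we show that the original selection rule can be inconsistent when $p/T\to\infty$. We give a replacement that puts no restriction on $p$.

Several ingredients have precedents. Estimating latent series through the eigenvectors of a pair of autocovariance matrices is the AMUSE method of Tong et al. (1991), whose limit law was derived by Miettinen et al. (2012). Ackerberg et al. (2023) showed that quasi-differenced moment conditions can have a second solution at the persistence parameter of the regressor; see also Sentana (2024). Our Example 1 is a spatial instance of this phenomenon, and Example 2 is a first-order failure of identification in the sense of Sargan (1983). Using fewer equations to recover the $\sqrt T$ rate is an idea found in Dou et al. (2016). Our contribution is the exact bivariate form of the procedure of [P], and the proofs and corrections that follow from it.

Section 2 reduces the model to two dimensions and treats identification. Section 3 recalls the estimators, Section 4 states the results, and Section 5 contains the counterexamples. The proofs are collected in the Appendix.

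## 2 A bivariate reduction of the stationary SDPD model

A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\|\cdot\|_q$ the $L^q$ norm of a random variable. Let $y_t$ be the stationary solution of (1.1) under assumptions A1–A4 of Section 4. Put $\Sigma_l=E(y_ty_{t-l}')$, $B=I_p-D(\lambda_0)W$ and $z_t=By_t$. Let $e_i$ be the $i$-th unit vector and $w_i'$ the $i$-th row of $W$.

Fix a location $i$, and write $\rho=\lambda_{1i}$ and $s_t=w_i'y_t$. Let $\sigma_z$ and $\sigma_s$ be the standard deviations of $z_{it}$ and $s_t$, and define

$$x_t=\begin{pmatrix}z_{it}/\sigma_z\\ s_t/\sigma_s\end{pmatrix}=Ly_t,\qquad S_l=L\Sigma_lL',\qquad \kappa=\frac{\sigma_z}{\sigma_s}.$$

The $2\times p$ matrix $L$ has rank two, because $w_i\ne0$ and $w_{ii}=0$. We write a candidate value for $\lambda_{0i}$ as $a=\lambda_{0i}+\kappa h$. Then

$$b:=e_i-aw_i=\sigma_zL'u,\qquad u=(1,-h)'. \tag{2.1}$$

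Now project $x_t$ linearly on $x_{t-1}$. Since $z_{it}=\rho z_{i,t-1}+\varepsilon_{it}$, the coefficient matrix is triangular:

$$x_t=Mx_{t-1}+\eta_t,\qquad M=S_1S_0^{-1}=\begin{pmatrix}\rho&0\\ \beta&\rho+g\end{pmatrix},\qquad \eta_{1t}=\frac{\varepsilon_{it}}{\sigma_z}. \tag{2.2}$$

This defines $\beta$ and the eigenvalue gap $g$. The residual $\eta_{1t}$ is uncorrelated with $y_{t-1}$, but $\eta_{2t}$ need not be, and we put

$$d=E(\eta_{2t}\,y_{t-1})\in\mathbb R^p.$$

### 2.1 Identification of parameters

The Yule–Walker equations at location $i$, in the unknowns $(a,r)$, are

$$(e_i-aw_i)'(\Sigma_1-r\Sigma_0)=0. \tag{2.3}$$

**Theorem 1.** *Assume A1–A4.*

1. *The solutions of (2.3) are the pairs $(\lambda_{0i}+\kappa h,\ \rho-\beta h)$ such that $h(\beta h+g)=0$ and $hd=0$. In particular, if $g\neq0$, the true pair is the only solution if and only if $d\ne0$ or $\beta=0$.*
2. *We have $d=0$ if and only if $\lambda_{1k}$ takes the same value at all $k\ne i$ with $(WB^{-1})_{ik}\ne0$.*

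**Remark 1.** The condition $d\ne0$ says that $(\Sigma_1'w_i,\Sigma_0e_i,\Sigma_0w_i)$ has rank three. This is condition A3 of Dou et al. (2016). The assumptions of [P] do not imply it.

## 3 Estimation procedure

Given $y_0,\dots,y_T$, let $\hat\Sigma_l=T^{-1}\sum_{t=1}^Ty_{t-1+l}\,y_{t-1}'$ for $l=0,1$. With $b=e_i-aw_i$, the procedure of [P] is the following.

1. Find the roots of the quadratic
$$Q(a)=(b'\hat\Sigma_1e_i)(b'\hat\Sigma_0w_i)-(b'\hat\Sigma_1w_i)(b'\hat\Sigma_0e_i).$$
2. For each root, compute
$$r(a)=\frac{b'\hat\Sigma_1b}{b'\hat\Sigma_0b},\qquad v(a)'=b'\big(\hat\Sigma_1-r(a)\hat\Sigma_0\big).$$
3. Let $\hat\lambda_{0i}$ be the root with the smaller $|v(a)|$, and let $\hat\lambda_{1i}=r(\hat\lambda_{0i})$.

Every limit statement about these estimators includes the claim that they are well defined with probability tending to one.

**Remark 2.** To compare with [P], put $a_l=e_i'\hat\Sigma_le_i$, $c_l=w_i'\hat\Sigma_lw_i$ and $n_l=e_i'\hat\Sigma_lw_i$ for $l=0,1$, and $n_2=w_i'\hat\Sigma_1e_i$. Then

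$$Q(a)=(a_1n_0-a_0n_1)+\{a_0c_1-a_1c_0+n_0(n_1-n_2)\}a+(n_2c_0-n_0c_1)a^2,$$

which is one half of the polynomial in [P, (3.1)]. Other conventions for the end terms and divisors of $\hat\Sigma_l$ cause errors smaller, by a factor of order $T^{-1/2}$, than the bound in Lemma 2 below. They do not affect our results. We do not analyse the thresholded covariance estimator that [P] mentions as an alternative.

## 4 Theoretical results

The assumptions of [P] are:

- **A1)** $|\lambda_{1k}|<1$ for every $k$, and the $\lambda_{1k}$ are not all equal;
- **A2)** $B$ is invertible;
- **A3)** the vectors $\varepsilon_t$ are independent and centred, with moments of some order greater than four;
- **A4)** $W$ is invertible and its diagonal is zero.

We read A3 as including that the moments are bounded in $t$ and that $\Sigma_\varepsilon=\operatorname{var}(\varepsilon_t)$ is constant and nonsingular. Thus $y_t=\sum_{k\ge0}B^{-1}D(\lambda_1)^k\varepsilon_{t-k}$, and $\Sigma_0$ is invertible, as [P] also requires. The errors may be correlated across locations. For $g\ne0$, define

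$$H=\begin{pmatrix}0&1/g\\ 1&-\beta/g\end{pmatrix},\qquad V=(1-\rho^2)\,HS_0^{-1}H'.$$

**Theorem 2.** *Let $p\ge3$ be fixed, and assume A1–A4. If $g\ne0$ and (2.3) has only one solution, then*

$$\sqrt T\;V^{-1/2}\begin{pmatrix}(\hat\lambda_{0i}-\lambda_{0i})/\kappa\\ \hat\lambda_{1i}-\lambda_{1i}\end{pmatrix}\xrightarrow{d}N(0,I_2). \tag{4.1}$$

*In every other case, $\hat\lambda_{0i}-\lambda_{0i}$ is not $O_p(T^{-1/2})$.*

For $p=2$, Lemma 1 gives $v(a)=0$ at both roots, so the procedure cannot choose between them.

**Remark 3.** Fix $W$, $\lambda_0$ and $\Sigma_\varepsilon$, and suppose that row $i$ of $WB^{-1}$ has at least two nonzero off-diagonal entries. Then (4.1) holds for almost every $\lambda_1$. Indeed, $d\ne0$ almost everywhere by Theorem 1. Also, $g=\operatorname{tr}M-2\rho$ is a rational function of $\lambda_1$. It is not identically zero, since it equals $\mu-\rho$ when $\lambda_{1k}=\mu$ for all $k\ne i$.

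### 4.1 Asymptotics in growing dimension

Now let $p$, $i$ and the whole model depend on $T$. For a scalar linear process $f_t=\sum_{k\ge0}\alpha_k'\varepsilon_{t-k}$, put

$$\|f\|_*=\sum_{k\ge0}\sup_t\|\alpha_k'\varepsilon_t\|_4.$$

This norm dominates $\|f_t\|_4$ and is unchanged by lagging. Let $N^2=\sum_{k=1}^p\|y_k\|_*^2$, where $y_k$ is the $k$-th component series. We assume that, as $T\to\infty$,

- **B1)** the two components of $x_t$ have bounded norms $\|\cdot\|_*$;
- **B2)** $\det S_0$, $1-\rho^2$ and $|g|$ are bounded away from zero;
- **B3)** $T|d|^2/N^2\to\infty$.

For a fixed model, these conditions reduce to $g\ne0$ and $d\neq0$.

**Theorem 3.** *Under A1–A4 and B1–B3, the limit (4.1) holds. In particular,*

$$\hat\lambda_{0i}-\lambda_{0i}=O_p(\kappa T^{-1/2}),\qquad \hat\lambda_{1i}-\lambda_{1i}=O_p(T^{-1/2}),$$

*and both orders are exact.*

**Remark 4.** Suppose that, for some constant $c>0$, we have $\max_k|\lambda_{1k}|\le1-c$ and

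$$c|\alpha|\le\|\alpha'\varepsilon_t\|_2\le\|\alpha'\varepsilon_t\|_4\le|\alpha|/c\qquad\text{for all }\alpha.$$

Summing a geometric series gives $\|\alpha'y\|_*\le c^{-2}|\alpha'B^{-1}|\le c^{-3}\|\alpha'y_t\|_2$. So B1 holds for every $W$, and $N^2=O(\operatorname{tr}\Sigma_0)$. If the variances of the $y_{kt}$ are bounded and $|d|$ is bounded away from zero, B3 then holds whenever $p=o(T)$.

Rescaling a row of $W$, with the inverse rescaling of $\lambda_{0i}$, changes $\kappa$ but not B1–B3. The three cases of [P] can therefore be read off from Theorem 3.

**Corollary 1.** *Under the assumptions of Theorem 3, the bounds (i)–(iii) hold for $\hat\lambda_{1i}$. For $\hat\lambda_{0i}$, the bound in (i) and (ii) holds if and only if $\kappa=O(1)$, and the bound in (iii) holds if and only if $\kappa=O(p)$.*

Note that $\kappa\le|\lambda_{0i}|+\|y_{it}\|_2/\sigma_s$. If $\operatorname{var}(y_{it})$ is bounded and the eigenvalues of $\Sigma_0$ are bounded away from zero, then $\kappa=O(|\lambda_{0i}|+1/|w_i|)$. The requirement on $\kappa$ is then automatic in case (ii), and also in case (iii) provided that $1/|w_i|=O(p)$. In case (i) it can fail, as Example 4 shows.

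The dimension enters the proof only through B3, which governs the choice of root. To remove it, take one more initial observation and replace $v(a)$ in step 3 by the scalar

$$\tilde v(a)=T^{-1}\sum_{t=1}^Tb'\big(y_t-r(a)y_{t-1}\big)\,s_{t-2}.$$

**Corollary 2.** *Let $\tilde d=E(\eta_{2t}\,x_{2,t-2})$. Assume A1–A4, B1, B2 and $T\tilde d^{\,2}\to\infty$. Then the modified estimators satisfy (4.1), however fast $p$ grows. If $\Sigma_\varepsilon$ is diagonal, then $\tilde d=d'\Sigma_0^{-1}d$, so $\tilde d\neq0$ exactly when $d\ne0$.*

## 5 Counterexamples

All the following models are Gaussian, have errors independent across locations, and satisfy A1–A4. Recall that [P] explicitly allows $\lambda_{0i}$ outside $[-1,1]$.

**Example 1 (no consistent estimator exists).** Let $p=2m$, let $U$ be an $m\times m$ orthogonal matrix, and take

$$W=\begin{pmatrix}0&U\\U'&0\end{pmatrix},\qquad \lambda_{0k}=\tfrac12,\qquad D(\lambda_1)=\begin{pmatrix}\frac12I_m&0\\0&0\end{pmatrix},\qquad \varepsilon_t\sim N(0,I_p).$$

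Multiply (1.1) by $-2W$. Since $W^2=I_p$, we obtain

$$(I_p-2W)y_t=\begin{pmatrix}0&0\\0&\frac12I_m\end{pmatrix}(I_p-2W)y_{t-1}-2W\varepsilon_t.$$

This is again model (1.1), with the same data and the same $W$. Now $\lambda_{0k}=2$, the two blocks of $\lambda_1$ are exchanged, and the errors are $N(0,4I_p)$. No estimator of any coefficient is consistent under both descriptions.

For $U=I_m$, the rows of $W$ have unit $L_1$ and $L_2$ norms. Fixing $m$ refutes Theorem 3 of [P], as well as its uniqueness claim for (2.3). Letting $m\to\infty$ with $m=o(\sqrt T)$ refutes (i), (ii) and (iii).

**Example 2 (uniqueness is not enough).** Let $p=3$, $(w_1,w_2,w_3)=(e_2,e_3,e_1)$, $\lambda_{0k}=-1$ and $\lambda_1=(\rho,\frac12,-\frac12)$. Scale the errors so that $z_{1t},z_{2t},z_{3t}$ have variances $4,1,1$. At location $i=1$,

$$s_t=\tfrac12(z_{1t}-q_t),\qquad q_t=z_{3t}-z_{2t}=y_{1t}-y_{2t}.$$

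The series $q$ is independent of $z_1$ and has zero autocovariance at lag one. Hence the projection of $s_t$ on $x_{t-1}$ is $\rho z_{1,t-1}/2$, which gives $g=-\rho$ and $\beta=\rho\kappa/2$. By Theorem 1, $d\ne0$ and (2.3) has a unique solution.

For $\rho=0$ we have $g=0$, so the $\sqrt T$ rate fails by Theorem 2. In this case $w_1'(\Sigma_1-\rho\Sigma_0)w_1=0$, contrary to Lemma 2 of [P].

**Example 3 (the wrong root is selected when $p/T\to\infty$).** Take Example 2 with $\rho=\frac14$. Append $m$ independent blocks of three locations, each with the same weights and the same $\lambda_0$, but with $\lambda_1=0$ and standard normal errors. Each new block is white noise with a fixed covariance matrix $C$. Let $m/T\to\infty$. At location 1, B1 and B2 hold, and $|d|$ is a positive constant.

By Step 2 in the proof of Theorem 3, the two candidates $(a,r(a))$ converge in probability to $(-1,\frac14)$ and $(1,0)$. Their mean squared residuals

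$$\omega(a)=T^{-1}\sum_t\{b'(y_t-r(a)y_{t-1})\}^2$$

therefore converge to $\operatorname{var}(\varepsilon_{1t})=\frac{15}4$ and $\operatorname{var}(q_t)=2$, respectively.

Conditionally on the first block, the other blocks of $v(a)$ are independent $N(0,\omega(a)C/T)$ vectors. The first block of $v(a)$ is $O_p(1)$. Chebyshev's inequality gives

$$(T/m)\,|v(a)|^2=\omega(a)\operatorname{tr}C+o_p(1).$$

Thus $\hat\lambda_{01}\to1$ in probability, although $\lambda_{01}=-1$. The modified estimators of Corollary 2 satisfy (4.1) in this example.

**Example 4 (case (i) can fail under B1–B3).** Take $m$ independent copies of Example 2 with $\rho=\frac14$, where $m\to\infty$ through powers of two and $m=o(T)$. List the first locations of all copies, then the second locations, then the third.

Let $U$ be orthogonal with entries $\pm m^{-1/2}$, and put $P=\operatorname{diag}(I_m,U,I_m)$. Since $P$ commutes with $D(\lambda_0)$, $D(\lambda_1)$ and $\Sigma_\varepsilon$, the process $Py_t$ satisfies (1.1) with spatial matrix $PWP'$. At location 1, the series $x_t$ and the numbers $\kappa$ and $|d|$ are unchanged, so B1–B3 hold by Remark 4.

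Now normalize the rows in $L_1$. This makes $\lambda_{01}=-\sqrt m=O(p)$ and multiplies $\kappa$ by $\sqrt m$. By Theorem 3, the error of $\hat\lambda_{01}$ has exact order $\sqrt{p/T}$.

## Appendix

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1, with a constant limit variance and the Cramér–Wold device). Let $\zeta_{Tt}$, $1\le t\le T$, be a martingale difference array of fixed dimension with uniformly bounded fourth moments. If the average of the conditional covariance matrices converges in probability to a constant matrix $\Gamma$, then $T^{-1/2}\sum_t\zeta_{Tt}\xrightarrow{d}N(0,\Gamma)$.

Put $\hat S_l=L\hat\Sigma_lL'$. When $\hat S_0$ is invertible, define $\xi=(\xi_1,\xi_2)'$, $\hat\beta$ and $\hat g$ through the least squares version of (2.2):

$$\hat M=\hat S_1\hat S_0^{-1}=\begin{pmatrix}\rho+\xi_1&\xi_2\\ \hat\beta&\rho+\xi_1+\hat g\end{pmatrix}.$$

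Let $\hat d_1'$ and $\hat d_2'$ be the rows of $L\hat\Sigma_1-\hat ML\hat\Sigma_0$. Equivalently,

$$\hat d_k=T^{-1}\sum_t\hat\eta_{kt}\,y_{t-1},\qquad \hat\eta_t=\eta_t-(\hat M-M)x_{t-1}. \tag{A.1}$$

**Lemma 1.** *If $\hat S_0$ is invertible, then $a=\lambda_{0i}+\kappa h$ is a root of $Q$ if and only if*

$$\hat\beta h^2+\hat gh-\xi_2=0. \tag{A.2}$$

*At a real root, $r(a)=\rho+\xi_1-\hat\beta h$ and $v(a)=\sigma_z(\hat d_1-h\hat d_2)$.*

**Proof.** Write $(e_i,w_i)=L'F$, where $F$ is an invertible $2\times2$ matrix. By (2.1),

$$Q(a)=\sigma_z^2\det\begin{pmatrix}u'\hat S_1F\\u'\hat S_0F\end{pmatrix}=\sigma_z^2\det(\hat S_0F)\det\begin{pmatrix}u'\hat M\\u'\end{pmatrix}.$$

The last determinant is the left side of (A.2). At a root we thus have $u'\hat M=ru'$, and the first coordinate gives $r=\rho+\xi_1-\hat\beta h$. Hence $u'\hat S_1u=r\,u'\hat S_0u$, so $r(a)=r$. Finally, $v(a)'=\sigma_zu'(L\hat\Sigma_1-\hat ML\hat\Sigma_0)$. $\square$

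The second lemma is a standard kind of bound for linear processes.

**Lemma 2.** *For scalar linear processes $f$ and $\tilde f$,*

$$\Big\|T^{-1}\sum_{t=1}^T\big(f_t\tilde f_t-Ef_t\tilde f_t\big)\Big\|_2\le T^{-1/2}\|f\|_*\|\tilde f\|_*.$$

**Proof.** By bilinearity and Minkowski's inequality, it suffices to take $f_t=\alpha'\varepsilon_{t-k}$ and $\tilde f_t=\tilde\alpha'\varepsilon_{t-l}$. The centred products at two different times are uncorrelated. For $k=l$ they are independent, and for $k\ne l$ the most recent error appears in exactly one of the four factors. By Hölder's inequality, each product has standard deviation at most $\|f\|_*\|\tilde f\|_*$. $\square$

**Proof of Theorem 1.** By (2.1) and (2.2), equation (2.3) says that $u'(M-rI_2)x_{t-1}+u'\eta_t$ is uncorrelated with $y_{t-1}$. Taking its covariance with $x_{t-1}=Ly_{t-1}$ gives $u'M=ru'$, that is, $r=\rho-\beta h$ and $h(\beta h+g)=0$. Given this, (2.3) reduces to $hd=0$. This proves point 1.

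For point 2, write $s_t=\sum_k\gamma_kz_{kt}$ with $\gamma_k=(WB^{-1})_{ik}$. The projection of $s_t$ on $y_{t-1}$ is $\sum_k\gamma_k\lambda_{1k}z_{k,t-1}$. We have $d=0$ exactly when this is a combination of $z_{i,t-1}$ and $s_{t-1}$. That means that, for some $\mu$, $\gamma_k\lambda_{1k}=\mu\gamma_k$ for all $k\ne i$. $\square$

We prove Theorem 3 next, since it contains the principal case of Theorem 2.

**Proof of Theorem 3.** The entries of $S_0$ and $S_1$ are correlations. By a subsequence argument, we may therefore assume that both matrices converge. By B2, $M$ is bounded and $V$ has a nonsingular limit.

*Step 1: the bivariate regression.* Lemma 2 and B1 give $\hat S_l-S_l=O_p(T^{-1/2})$, and hence $\hat M-M=O_p(T^{-1/2})$. Moreover,

$$\sqrt T\,\xi=\hat S_0^{-1}\,T^{-1/2}\sum_tx_{t-1}\eta_{1t}.$$

Since $\eta_{1t}=\varepsilon_{it}/\sigma_z$ is independent of the past, the summands are martingale differences, and B1 bounds their fourth moments. Their average conditional covariance is $(1-\rho^2)\hat S_0$. Thus

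$$\sqrt T\,\xi\xrightarrow{d}N\big(0,\ \lim\,(1-\rho^2)S_0^{-1}\big). \tag{A.3}$$

*Step 2: the roots.* With probability tending to one, the number

$$J=\hat g+\operatorname{sign}(g)\big(\hat g^2+4\hat\beta\xi_2\big)^{1/2}=2g+O_p(T^{-1/2})$$

is real and nonzero. The roots of (A.2) are then $h_1$ and $h_2=1/\theta$, where

$$h_1=\frac{2\xi_2}{J}=\frac{\xi_2}{g}+O_p(T^{-1}),\qquad \theta=-\frac{2\hat\beta}{J}=-\frac\beta g+o_p(1).$$

If $\theta=0$, then $h_1$ is the only root. By Lemma 1, the error vector in (4.1) corresponding to $h_1$ is

$$(h_1,\ \xi_1-\hat\beta h_1)'=H\xi+O_p(T^{-1}).$$

By (A.3), it remains only to show that $h_1$ is selected with probability tending to one.

*Step 3: the selection.* By Lemma 1, the ratio of the values of $|v|$ at $h_1$ and at $h_2$ is

$$R=\frac{|\theta|\,|\hat d_1-h_1\hat d_2|}{|\theta\hat d_1-\hat d_2|}. \tag{A.4}$$

The norms $\|\eta_k\|_*$ are bounded, by (2.2) and B1. Lemma 2, applied to each coordinate, shows that $T^{-1}\sum_t\eta_{kt}y_{t-1}$ is within $O_p(NT^{-1/2})$ of its mean. That mean is $0$ for $k=1$ and $d$ for $k=2$. The term in (A.1) containing $\hat M-M$ is also $O_p(NT^{-1/2})$, because $E(|x_t||y_t|)\le\sqrt2N$. So B3 gives

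$$|\hat d_1|=o_p(|d|),\qquad |\hat d_2-d|=o_p(|d|).$$

Since $\theta=O_p(1)$ and $h_1=o_p(1)$, the numerator of (A.4) is $o_p(|d|)$ and the denominator is $|d|(1+o_p(1))$. Hence $R\to0$ in probability. $\square$

**Proof of Theorem 2.** If $g\ne0$ and $d\ne0$, the solution of (2.3) is unique and Theorem 3 applies. Two degenerate cases remain. Step 1 above is valid in both, and Step 2 and (A.4) are valid whenever $g\ne0$.

Suppose first that $g=0$, so that $\hat g=O_p(T^{-1/2})$. If a root $h$ were $O_p(T^{-1/2})$, then (A.2) would give $\xi_2=O_p(T^{-1})$. This contradicts (A.3).

Suppose next that $g\ne0$ and $d=0$. The vector $\eta_t-LB^{-1}\varepsilon_t$ is a linear function of $y_{t-1}$ that is uncorrelated with $y_{t-1}$, so it vanishes. Thus $\eta_t$ is independent of the past and has a nonsingular covariance matrix $\Omega$.

Let $\tilde y_t$ be the residual of the projection of $y_t$ on $x_t$. The range $\mathcal E$ of its covariance matrix has dimension $p-2\ge1$. Since $\sum_t\hat\eta_tx_{t-1}'=0$, we may replace $y_{t-1}$ by $\tilde y_{t-1}$ in (A.1). Lemma 2 gives $T^{-1}\sum_tx_{t-1}\tilde y_{t-1}'=O_p(T^{-1/2})$, and therefore

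$$\sqrt T\,\hat d_k=T^{-1/2}\sum_t\eta_{kt}\,\tilde y_{t-1}+o_p(1),\qquad k=1,2.$$

By the martingale central limit theorem, these vectors converge jointly to a centred Gaussian pair $(G_1,G_2)$ with covariance $\Omega\otimes\operatorname{var}(\tilde y_t)$. This pair has a positive density on $\mathcal E\times\mathcal E$. By (A.4),

$$R\xrightarrow{d}\frac{|\beta G_1|}{|\beta G_1+gG_2|}.$$

If $\beta=0$, the limit is zero, so $h_1$ is selected and (4.1) holds. If $\beta\ne0$, the limit exceeds one with positive probability. The root $h_2$, which converges to $-g/\beta\ne0$, is then selected with probability bounded away from zero, and $\hat\lambda_{0i}$ is inconsistent. By Theorem 1, these are exactly the cases of a unique and a non-unique solution. $\square$

**Proof of Corollary 2.** Steps 1 and 2 do not involve the selection rule. At a root, $u'\hat M=r(a)u'$ gives

$$\tilde v(a)=\sigma_z\sigma_s\,T^{-1}\sum_t(u'\hat\eta_t)\,x_{2,t-2}.$$

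So Step 3 applies with $x_{2,t-2}$, $\tilde d$ and $\|x_2\|_*=O(1)$ in place of $y_{t-1}$, $d$ and $N$. This proves (4.1).

For the last claim, put $\phi=\Sigma_0^{-1}d$. The conditional mean of $\eta_{2t}$ given the past is $\phi'y_{t-1}$, which is consequently uncorrelated with $x_{t-1}$. If $\Sigma_\varepsilon$ is diagonal, so is $\operatorname{var}(z_t)$, and then $\Sigma_1=B^{-1}D(\lambda_1)\operatorname{var}(z_t)(B^{-1})'$ is symmetric. Using this symmetry in the second equality,

$$\tilde d=E(\phi'y_{t-1}\,x_{2,t-2})=E(x_{2t}\,\phi'y_{t-1})=E(\eta_{2t}\,\phi'y_{t-1})=d'\Sigma_0^{-1}d.\qquad\square$$

## References

Ackerberg, D., Frazer, G., Kim, K., Luo, Y. and Su, Y. (2023). Under-identification of structural models based on timing and information set assumptions. arXiv:2303.15170.

Dou, B., Parrella, M. L. and Yao, Q. (2016). Generalized Yule–Walker estimation for spatio-temporal models with unknown diagonal coefficients. *Journal of Econometrics* 194, 369–382. arXiv:1505.01177.

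Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Miettinen, J., Nordhausen, K., Oja, H. and Taskinen, S. (2012). Statistical properties of a blind source separation estimator for stationary time series. *Statistics and Probability Letters* 82, 1865–1873.

[P] Parrella, M. L. (2016). Modelling high-dimensional time series efficiently by means of constrained spatio–temporal models. arXiv:1607.04522.

Sargan, J. D. (1983). Identification and lack of identification. *Econometrica* 51, 1605–1634.

Sentana, E. (2024). Finite underidentification. CEMFI manuscript, revised January 2024.

Tong, L., Liu, R.-W., Soon, V. C. and Huang, Y.-F. (1991). Indeterminacy and identifiability of blind identification. *IEEE Transactions on Circuits and Systems* 38, 499–509.
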